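# A Cube-Root Tradeoff between Nash Regret and Sample Complexity in Learning Nash Stable Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selfish agents who do not know their preferences must learn them by trying out coalitions, and these trials may be unstable. We ask how much faster a stable partition can be found if some instability is tolerated along the way. Our model is that of Cohen and Agmon: $n$ agents have symmetric, additively separable preferences and receive bandit feedback. An algorithm must output an $\varepsilon$-Nash stable *partition* while incurring expected Nash regret at most $r$ per round on average. For large $n$, $r\le 1$ and $\varepsilon\le 1/n$, we prove that even a centralized algorithm needs
$$\Omega\!\left(\frac{n^2}{\varepsilon^2(1+nr)^{1/3}}\right)$$
rounds. For $r\le n^{-1/2}$ and $\varepsilon\le n^{-3}$, we match this bound up to a factor $O(\log^4 n)$, using decentralized agents whenever $r\ge\varepsilon$. In this range, regret below $1/n$ per round saves at most logarithmic factors, and above that threshold the speedup grows as its cube root. The upper bounds allow unlimited computation, and the decentralized agents signal through their choices of coalitions.

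## 1 Introduction

Consider an institute whose members decide each week which working group to attend. A member learns how much she values a group only by attending it. If many members try the same group at once, they may get in each other's way and drive out its regulars. If they take turns, everyone stays content, but learning takes much longer. The institute must therefore decide how much discontent to accept now in order to reach a stable arrangement sooner.

*Hedonic games* (Drèze and Greenberg 1980) model such situations, and *Nash stability* asks that no agent gain by changing coalitions alone. Cohen and Agmon (2026) study decentralized learning in symmetric additively separable hedonic games (ASHGs). They measure instability by the *Nash regret* of the mixed strategies played. They state a regret bound of $\tilde O(n^4\sqrt T)$ over $T$ rounds and a sample complexity of $O(n^8/\varepsilon^2)$, and describe both as optimal up to logarithmic factors.

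As they also observe, choosing coalitions uniformly at random is an exact mixed equilibrium. Zero Nash regret is thus available without any learning, and a lower bound must ask for something more. We ask that the agents end with an approximately Nash stable partition. Nash regret and sample complexity then become competing objectives.

**Our Contributions.** Let $r$ bound the expected average Nash regret, and let $n$ be large.

1. For $r\le1$ and $\varepsilon\le 1/n$, every algorithm needs $\Omega(n^2\varepsilon^{-2}(1+nr)^{-1/3})$ rounds (Section 4).
2. With zero Nash regret, a centralized algorithm needs only $O(n^2\varepsilon^{-2}\log n)$ rounds. Decentralized agents achieve this with *total* regret $O(n^2\log(n/\varepsilon))$ (Section 5).
3. For $\varepsilon\le n^{-3}$, the lower bound is tight up to $O(\log^4n)$ for all $r\le n^{-1/2}$. Decentralized agents attain it if also $r\ge\varepsilon$ (Section 6).

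Low Nash regret is usually a route to low sample complexity, through online-to-batch conversion. For partitions it is an obstacle. When $\varepsilon\le n^{-3}$, an algorithm with regret at most $T/n$ needs $\Omega(n^2/\varepsilon^2)$ rounds, whereas regret $T/\sqrt n$ permits $\tilde O(n^{11/6}/\varepsilon^2)$ rounds.

## 2 Related Work

Symmetric ASHGs have Nash stable partitions because they are potential games (Bogomolnaia and Jackson 2002). The closest works to ours are those of Cohen and Agmon on minimizing Nash regret with shared data (2025b) and without it (2025a, 2026). Cohen (2026) learns pure and mixed stable outcomes from a fixed dataset under coverage assumptions. These works do not determine how the regret incurred while collecting data limits the speed of finding a partition. Table 1 compares the online guarantees.

**Table 1.** The first two rows are as stated by Cohen and Agmon (2026).¹

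| Result | Solution | Rounds | Nash regret |
|---|---|---|---|
| D1S-FW | mixed | $O(n^8/\varepsilon^2)$ | $\tilde O(n^4T^{1/2})$ |
| DMS-FW | mixed | $O(n^{24}/\varepsilon^6)$ | $\tilde O(n^4T^{5/6})$ |
| Theorem 4.4 ($r\le1$, $\varepsilon\le 1/n$) | partition | $\Omega(n^2\varepsilon^{-2}(1+nr)^{-1/3})$ | at most $rT$ |
| Theorem 5.1 | partition | $\tilde O(n^2/\varepsilon^2)$ | $O(n^2\log(n/\varepsilon))$ |
| Theorem 6.5 ($s\le n^{1/6}$, $\varepsilon\le n^{-3}$) | partition | $\tilde O(n^2/(s\varepsilon^2))$ | $O(s^3T/n)$ |

¹ We do not use these bounds. Inequality (87) in their analysis of D1S-FW bounds a sum of $T$ terms, each at least one, by $1/T$, so that analysis does not hold as written.

Tradeoffs between regret and identification are well studied in single-agent bandits (Bubeck et al. 2009; Zhong et al. 2021; Qin and Russo 2024). In games, Mansour et al. (2016) study exploration under incentive constraints, and Fiegel et al. (2026) show that requiring uncoupled play to converge slows learning in zero-sum games. In our problem, both the cost of a trial and its noise depend on who else takes part. The cube root comes from this dependence.

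We borrow several tools. Signalling through actions comes from multiplayer bandits (Boursier and Perchet 2019). Section 5 uses the Gibbs distribution of the potential (Blume 1993), whose insensitivity to its input also underlies the exponential mechanism (McSherry and Talwar 2007). Section 6 uses the design argument of Kiefer and Wolfowitz (1960) and the structured perceptron (Collins 2002). Correcting a hypothesis only after mistakes, and limiting overfitting by description length, are ideas from private and adaptive data analysis (Hardt and Rothblum 2010; Dwork et al. 2015).

## 3 Preliminaries

There are $n$ agents and $n$ candidate coalitions, which we call *rooms*. Throughout, $n$ exceeds an absolute constant and $0<\varepsilon\le1$. Each pair $\{i,j\}$ has an unknown distribution on $[-1,1]$ with mean $d_{ij}$.

In round $t$, the agents draw rooms independently from their strategies $\varphi^t=(\varphi_i^t)_i$, forming an *assignment* $x^t\in[n]^n$. Each pair draws a fresh, independent utility $v^t_{ij}$. Agent $i$ sees who is in her room and receives the *feedback* $v_i^t=\sum_{j\ne i:\,x_j^t=x_i^t}v^t_{ij}$.

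For any vector $w$ of pair weights, define the value of room $\ell$ to agent $i$, and the potential, by
$$f^w_{i\ell}(x)=\sum_{j\ne i}w_{ij}\mathbf 1\{x_j=\ell\},\qquad \Phi^w(x)=\sum_{i<j}w_{ij}\mathbf 1\{x_i=x_j\}.$$
We extend both to joint strategies by expectation, and omit $w$ when $w=d$. Agent $i$'s utility is $V_i(\varphi)=\sum_\ell\varphi_i(\ell)f_{i\ell}(\varphi)$. The gap and the **Nash regret** are
$$\operatorname{Gap}(\varphi)=\max_{i,\ell}\big(f_{i\ell}(\varphi)-V_i(\varphi)\big),\qquad \mathcal R^T=\sum_{t=1}^T\operatorname{Gap}(\varphi^t).$$
Every gap is at most $n$, and uniform play has gap zero. An assignment, or the partition it induces, is **$\varepsilon$-Nash stable** ($\varepsilon$-NS) if its gap is at most $\varepsilon$.

A *centralized* algorithm chooses $\varphi^t$ using all past observations. In a *decentralized* algorithm, each agent uses only the parameters, her index, her own randomness and her own observations, and she outputs her own room.

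**Definition 3.1.** An **$(\varepsilon,r)$-learner** plays a fixed number $T$ of rounds and then outputs an assignment. In every game, $\mathbb E\mathcal R^T\le rT$ and the output is $\varepsilon$-NS with probability at least $3/4$.

### 3.1 The Potential Function

A unilateral deviation changes the deviator's utility and $\Phi$ by the same amount. In particular, $\operatorname{Gap}(x)\le\max\Phi-\Phi(x)$.

The *distance* between assignments $y$ and $z$ is the size of $A=\{i:y_i\ne z_i\}$. Expanding pair by pair gives
$$\Phi^w(y)-\Phi^w(z)=\sum_{i\in A}\big(f^w_{i,y_i}(z)-f^w_{i,z_i}(z)\big)+\sum_{\{i,j\}\subseteq A}\chi_{ij}w_{ij},\tag{1}$$
where $\chi_{ij}=\mathbf 1\{y_i=y_j\}-\mathbf 1\{y_i=z_j\}-\mathbf 1\{z_i=y_j\}+\mathbf 1\{z_i=z_j\}\in[-2,2]$.

### 3.2 Broadcasts and Surveys

A random variable $Z$ has *variance proxy* $\sigma^2$ if $\mathbb Ee^{aZ}\le e^{a^2\sigma^2/2}$ for all real $a$. Then $\Pr(Z>b)\le e^{-b^2/(2\sigma^2)}$ for $b>0$. A centered pair utility has variance proxy $1$.

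**Broadcasts.** Suppose each agent enters room 1 or room 2 according to a private bit. From the membership of her room, she learns all $n$ bits. Our agents use this to publish sums of their feedbacks. Each sum is first rounded at random, without bias, to an adjacent integer, which adds at most $1$ to its variance proxy. All agents then carry out the same computation on the published numbers, with fixed tie-breaking.

**Surveys.** A *survey of size $m$* consists of $6nm$ rounds of uniform play, and so has no regret. A given pair is alone in a room with probability $\frac1n(1-\frac1n)^{n-2}\ge\frac1{en}$. By the Chernoff bound, every pair is alone at least $m$ times, except with probability $n^2e^{-m/4}$. In the exceptional case the agents announce failure and abort.

Otherwise, the rounded sum of a pair's first $m$ such feedbacks, divided by $m$, estimates $d_{ij}$. The estimates lie in $[-1,1]$, and their errors are independent with variance proxy $2/m$.

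## 4 The Lower Bound

In this section, $0\le r\le1$ and $\varepsilon\le1/n$. We construct games in which many *guests* must be tested against a group of *hosts* (Section 4.1). We show that nearly stable play makes these tests either rare or noisy (Section 4.2), and then derive the bound (Section 4.3).

### 4.1 The Hard Games

Set
$$D=\Big\lfloor\frac{n}{5(1+nr)^{1/3}}\Big\rfloor,\qquad \theta=\max\Big\{\frac r{10},\frac1D\Big\},\qquad\gamma=\sqrt{\theta/D}.$$
For large $n$ we have $D\ge10$ and
$$5\varepsilon\le\theta\le\tfrac1{10},\qquad 2\varepsilon/D\le\gamma\le\theta,\qquad \theta D^3\le n^2.\tag{2}$$
There are $\lfloor n/5\rfloor$ guests, $D$ hosts and $2D$ *substitutes*. The remaining $Q\ge n/5$ agents form the *crowd*. Let $\kappa=D/Q\le\min\{1,5D/n\}$. The game $G_0$ has the following means.

| | crowd | host | substitute | guest |
|---|---|---|---|---|
| crowd | $1/2$ | $\theta(D+10)/Q$ | $\theta D/Q$ | $\gamma D/Q$ |
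| host | | $-\theta$ | $-\theta$ | $-\gamma-2\varepsilon/D$ |
| substitute | | | $-\theta$ | $0$ |
| guest | | | | $-1/2$ |

For each guest $i$, the game $G_i$ raises the mean between $i$ and every host by $\Delta=4\varepsilon/D$. All guest–host means lie in $[-2\gamma,0]$, and all means lie in $[-\frac12,\frac12]$. A utility equals its mean plus noise with density $\nu(a)=2\cos^2(\pi a)$ on $[-\frac12,\frac12]$.

**Lemma 4.1.** *In every $\varepsilon$-NS assignment of these games, the crowd occupies one room. In $G_0$ this room contains no guest. In $G_i$ it contains guest $i$.*

*Proof.* If two crowd agents are apart, their gains from moving to each other's rooms sum to $1>2\varepsilon$. So the crowd is together. Some room is therefore empty, and every agent has utility at least $-\varepsilon$. Agents outside the crowd's room have utility at most $0$.

Let the crowd's room contain $h$ hosts, $s$ substitutes and $u$ guests. A guest there has utility at most $\gamma D-(u-1)/2$, so $u\le2\gamma D+2$. A substitute there has utility $\theta(D+1-h-s)$, so $h+s\le D+1$. This also holds if $s=0$. A host entering from outside would thus get at least
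$$\theta(D+10)-\theta(D+1)-2\gamma u\ \ge\ 9\theta-4\gamma^2D-4\gamma\ \ge\ \theta>\varepsilon.$$
Hence all hosts are inside.

The crowd and the hosts together are worth $2\varepsilon$ to guest $i$ in $G_i$, and $-2\varepsilon$ to a guest in every other case. Guests of the second kind must be outside. In $G_i$, guest $i$ must then be inside. ∎

### 4.2 What Nearly Stable Play Reveals

Fix a joint strategy $\varphi$ with gap $g$ in $G_0$. Let $p_\ell,h_\ell,s_\ell,u_\ell$ be the expected numbers of crowd agents, hosts, substitutes and guests in room $\ell$. The next lemma says that hosts cannot meet many guests, and cannot gather without the crowd.

**Lemma 4.2.** *With $\Lambda=1+g/\theta$,*
$$\sum_\ell h_\ell u_\ell\le15\Lambda D\sqrt{\theta D},\qquad\sum_\ell(h_\ell-\kappa p_\ell)_+^2\le15\Lambda D.$$

*Proof.* Put $b_\ell=\theta(\kappa p_\ell-h_\ell-s_\ell)$ and $B=\max\{0,\max_\ell b_\ell\}$. The value of room $\ell$ to a substitute lies in $[b_\ell,b_\ell+\theta]$. Rooms with $b_\ell>0$ contain at most $\kappa Q=D$ substitutes in expectation. If $B>0$, summing the substitutes' utilities therefore gives
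$$2D(B-g)\le\sum_\ell s_\ell b_\ell+2D\theta\le DB+2D\theta.$$
So $B\le2\theta+2g$ in all cases.

The value of room $\ell$ to a host is at most $b_\ell+11\theta-\gamma u_\ell$. All her means are at least $-2\theta$, so choosing uniformly would give her at least $-2\theta$. Summing the hosts' utilities,
$$-D(2\theta+g)\le\sum_\ell h_\ell b_\ell+11\theta D-\gamma\sum_\ell h_\ell u_\ell.$$
Consequently,
$$\sum_\ell h_\ell(-b_\ell)_++\gamma\sum_\ell h_\ell u_\ell\le D(B+13\theta+g)\le15\Lambda D\theta.$$
Both claims follow, since $\theta/\gamma=\sqrt{\theta D}$ and $h_\ell(-b_\ell)_+\ge\theta(h_\ell-\kappa p_\ell)_+^2$. ∎

We compare two laws by their affinity $\operatorname{Aff}(\mu,\mu')=\int\sqrt{d\mu\,d\mu'}$. If an assignment $x$ places guest $i$ in a room of $N$ agents, $H$ of whom are hosts, let $I_i(x)=30\Delta^2H^2/N$.

**Lemma 4.3.** *Given $x$, the laws of the vector of all $n$ feedbacks in $G_0$ and $G_i$ have affinity at least $1-I_i(x)$. Moreover, for an absolute constant $C$,*
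$$\mathbb E_{x\sim\varphi}\sum_{\text{guests }i}I_i(x)\le\frac{C\varepsilon^2}{D}\Big(1+\frac g\theta\Big).\tag{3}$$

*Proof.* The affinity bound is proved in Appendix A. For (3), let $P_\ell,H_\ell,U_\ell,N_\ell$ count the crowd agents, hosts, guests and all agents in a nonempty room $\ell$. Separating the cases $H_\ell\le2\kappa P_\ell$ and $H_\ell>2\kappa P_\ell$ gives
$$U_\ell H_\ell^2/N_\ell\le2\kappa U_\ell H_\ell+4(H_\ell-\kappa P_\ell)_+^2.$$
By independence, $\mathbb E[U_\ell H_\ell]=u_\ell h_\ell$ and $\sum_\ell\operatorname{Var}(H_\ell-\kappa P_\ell)\le D+\kappa^2Q\le2D$. The expected sum over rooms is therefore at most
$$2\kappa\sum_\ell u_\ell h_\ell+8\sum_\ell(h_\ell-\kappa p_\ell)_+^2+16D\le300\Lambda D.$$
Here we used Lemma 4.2 and $\kappa\sqrt{\theta D}\le5$, which follows from (2). Multiplying by $30\Delta^2$ proves (3). ∎

### 4.3 Sample Complexity Analysis

**Theorem 4.4.** *Let $0\le r\le1$ and $\varepsilon\le1/n$. Every $(\varepsilon,r)$-learner, even a centralized one, has*
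$$T=\Omega\!\left(\frac{n^2}{\varepsilon^2(1+nr)^{1/3}}\right).$$

*Proof.* Fix a guest $i$ and let $a=1/128$. Interrupt the learner, before delivering feedback, in the first round in which $\sum_tI_i(x^t)$ exceeds $a$. Consider the laws of the resulting record, including the learner's random seed, in $G_0$ and $G_i$.

Given the past, $x^t$ has the same law in both games. By Lemma 4.3 and the inequality $\sqrt{\mu\mu'}\le(\mu+\mu')/2$, round $t$ lowers the affinity of the records by at most
$$\tfrac12(\mathbb E_0+\mathbb E_i)\big[I_i(x^t)\,\mathbf 1\{\text{feedback is delivered in round }t\}\big].$$
These terms sum to at most $a$. So the total variation distance between the records is at most $\sqrt{2a}=1/8$.

Let $E$ be the event that the learner is not interrupted and that its output separates $i$ from a fixed crowd agent. Lemma 4.1 gives $\Pr_i(E)\le1/4$, so $\Pr_0(E)\le3/8$. Run without interruption in $G_0$, the learner separates them with probability at least $3/4$. It is thus interrupted in $G_0$ with probability at least $3/8$, and $\mathbb E_0\sum_{t\le T}I_i(x^t)\ge3a/8$.

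Summing over the guests and applying (3) in each round,
$$\frac{3a}8\Big\lfloor\frac n5\Big\rfloor\le\frac{C\varepsilon^2}D\Big(T+\frac{\mathbb E_0\mathcal R^T}\theta\Big)\le\frac{11C\varepsilon^2T}D.$$
Hence $T=\Omega(nD/\varepsilon^2)$. ∎

## 5 Learning from Uniform Play

We first match the lower bound for $r=O(1/n)$. Estimating every mean to within $O(\varepsilon/n)$ by a survey would cost an extra factor of $n$. We avoid this by randomizing the output, so that it cannot fit any one agent's estimation errors closely.

**Theorem 5.1.** *An $\varepsilon$-NS assignment can be found with probability at least $1-n^{-2}$ in $O(n^2\varepsilon^{-2}\log n)$ rounds. The Nash regret is zero for a centralized algorithm, and $O(n^2\log(n/\varepsilon))$ for a decentralized one.*

*Proof.* Take a survey $\hat d$ of size $m=\lceil20n\varepsilon^{-2}\ln n\rceil$. Put $\sigma^2=2/m$ and $\beta=\varepsilon/(n\sigma^2)$, and output a sample from $\mu(x)\propto\exp(\beta\Phi^{\hat d}(x))$.

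Fix an agent $i$ and a shift $a\in[n]$. Let $x^+$ be $x$ with $x_i$ shifted by $a$ modulo $n$. Define $\zeta(x)=f^{\hat d-d}_{i,x_i}(x)$ and the distribution $\mu_0(x)\propto\exp(\beta(\Phi^{\hat d}(x)-\zeta(x)))$. This distribution is independent of the errors on pairs containing $i$. Also, $\mu_0(x^+)/\mu_0(x)=e^{\beta(\Phi(x^+)-\Phi(x))}$. By Jensen's inequality,
$$\mathbb E_{x\sim\mu}e^{\beta(\Phi(x^+)-\Phi(x))}=\frac{\sum_x\mu_0(x^+)e^{\beta\zeta(x)}}{\sum_y\mu_0(y)e^{\beta\zeta(y)}}\le\sum_{x,y}\mu_0(x^+)\mu_0(y)e^{\beta(\zeta(x)-\zeta(y))}.$$
Each $\zeta(x)-\zeta(y)$ has variance proxy $n\sigma^2$, and $x\mapsto x^+$ is a bijection. The right side thus has expectation at most $e^{\beta^2n\sigma^2/2}$. By Markov's inequality, this deviation gains more than $\varepsilon$ with probability at most $e^{-\varepsilon^2/(2n\sigma^2)}\le n^{-5}$. A union bound covers all $i$ and $a$, and the failure of the survey.

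Decentralized agents publish the survey, and then agent 1 samples and publishes $x$. This takes $O(n\log(n/\varepsilon))$ rounds, each with gap at most $n$. ∎

## 6 Trading Nash Regret for Speed

We now assume $\varepsilon\le n^{-3}$ and aim for a speedup $s$, a power of two with $1\le s\le n^{1/6}$. The algorithm finds an assignment from which no $s$ agents can raise the potential by much (Section 6.2). It then measures the deviations that may matter near that assignment (Section 6.3). Its parameters are
$$L=\lceil\log_2n\rceil,\quad k=2^L/s,\quad\lambda=\frac\varepsilon{100L},\quad\eta=\lambda n\sqrt s,\quad m=\Big\lceil\frac{C_1kL}{\lambda^2}\Big\rceil.$$
Thus $n\le ks<2n$, $s\le\sqrt k$ and $4\eta\le1/n$. The absolute constants $C_1,C_2,C_3$ are sufficiently large.

We call an event *likely* if it fails with probability at most $n^{-10}$. We use $O(n^2)$ likely events and argue on their intersection. If an instruction is ever undefined, the algorithm aborts.

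### 6.1 The Initialization Step

Take three independent surveys $\bar d,\hat d,\tilde d$ of size $m$. It is likely that all their entries have error at most $\lambda/\sqrt k$. For fixed $x$, the error $\Phi^{\bar d}(x)-\Phi(x)$ has variance proxy $n^2/m$. By a union bound over the $n^n$ assignments, it is likely that all these errors are at most $\eta$ in absolute value.

Let $z_0$ maximize $\Phi^{\bar d}$, and let $X=\{x:\Phi^{\bar d}(x)\ge\Phi^{\bar d}(z_0)-2\eta\}$. Then
$$\max\Phi\le\Phi(z_0)+2\eta,\qquad\{x:\Phi(x)\ge\Phi(z_0)\}\subseteq X,\qquad\operatorname{Gap}(x)\le4\eta\ \text{ for }x\in X.\tag{4}$$
From now on we condition on $\bar d$.

### 6.2 The Local Search Step

Let $B(z,\rho)$ be the set of assignments in $X$ within distance $\rho$ of $z$. The following lemma, proved in Appendix B, builds a model of the potential on this set from a guess $w$ of the means.

**Lemma 6.1.** *Let $z\in X$, let $1\le\rho\le k$ be an integer, and let $w$ be a weight vector. By playing assignments in $X$ for $O(n^2L/(\lambda^2\rho))$ rounds, one can compute a function $G$ on $B(z,\rho)$ for which it is likely that*
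$$\big|\Phi(y)-\Phi(z)-G(y)-\langle c_y,d-w\rangle\big|\le\lambda\rho\quad\text{for all }y\in B(z,\rho).\tag{5}$$
*The vectors $c_y$ are determined by $\bar d,z,\rho,y$, and satisfy $\|c_y\|_2\le3\rho$ and $\|c_y\|_1\le2\rho^2$. In the same way and at the same cost, one can estimate $\Phi(y)-\Phi(z)$ for a given $y\in X$, likely to within $\lambda\rho$.*

We cannot afford a new survey for each model, and reusing $\hat d$ may lead the search to places where $\hat d$ is misleading. So when a large move fails, we try smaller ones. If they succeed, they reveal a direction in which to correct $w$.

For $\rho\in\{k,k/2,\dots,s\}$, initialize $w_\rho=\hat d$ and set $\tau_\rho=\lambda(1+10\log_2(k/\rho))$. Starting at $z=z_0$, the search repeats $z\leftarrow\text{Improve}(z,k)$ until it is stopped. It aborts after $n$ calls in total, so that we can take a union bound over the calls.

> **Algorithm 1.** Improve$(z,\rho)$
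>
> 1. Build $G$ on $B(z,\rho)$ using $w_\rho$, and let $y$ maximize it. Obtain an estimate $\hat g$ of $\Phi(y)-\Phi(z)$.
> 2. If $\hat g\ge(\tau_\rho+\lambda)\rho$, return $y$.
> 3. If $\rho=s$, stop the entire search at $z$.
> 4. Let $y'=\text{Improve}(\text{Improve}(z,\rho/2),\rho/2)$.
> 5. Update $w_\rho\leftarrow w_\rho+\lambda b$, where $b=(c_{y'}-c_y)/(6\rho)$. Return $y'$.

By induction on $\rho$, a call that returns moves at most $\rho$ agents and raises $\Phi$ by at least $\tau_\rho\rho$. By (4), the search stays in $X$, and $y'\in B(z,\rho)$.

**Lemma 6.2.** *Let $M=\lceil s^{3/2}\rceil$. On a likely event, each $w_\rho$ is updated fewer than $M$ times, and it is never updated if $\rho\le\sqrt k$.*

*Proof.* At an update, $y'$ gains at least $(\tau_\rho+10\lambda)\rho$ and $y$ gains less than $(\tau_\rho+2\lambda)\rho$. Yet $G(y')\le G(y)$. The nested calls leave $w_\rho$ unchanged, so (5) gives
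$$\langle b,d-w_\rho\rangle>\lambda,\qquad\|b\|_2\le1.\tag{6}$$
Write $\xi=d-\hat d$. If $\rho\le\sqrt k$, then every $c_y$ satisfies
$$|\langle c_y,\xi\rangle|\le2\rho^2\lambda/\sqrt k\le2\lambda\rho.\tag{7}$$
This contradicts (6) at the first update, proving the second claim.

Now suppose that $w_\rho$ receives updates $b_1,\dots,b_M$, and put $S=\sum_tb_t$. Before update $t$ we have $d-w_\rho=\xi-\lambda\sum_{t'<t}b_{t'}$. Summing (6),
$$\langle S,\xi\rangle>\lambda M+\frac\lambda2\Big(\|S\|_2^2-\sum_t\|b_t\|_2^2\Big)\ge\lambda\sqrt M\,\|S\|_2.\tag{8}$$

We show that $S$ lies in a small family that does not depend on $\xi$. The moves accepted in line 2 form a walk from $z_0$ through the centers of all calls. Each raises $\Phi$ by at least $\lambda$ per agent moved. By (4), the walk consists of at most $2\eta/\lambda=2n\sqrt s\le2kM$ single-agent moves.

The vector $S$ is determined by such a walk, $M$ positions on it, and two assignments within distance $k$ of each position. A single-agent move, possibly trivial, has $n^2$ descriptions. So there are at most
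$$n^{4kM}(2kM+1)^Mn^{4kM}\le n^{9kM}$$
possibilities. For any fixed $S$, inequality (8) has probability at most $e^{-\lambda^2Mm/4}\le e^{-C_1kML/4}$. It is therefore likely that (8) fails for every member of the family and every $\rho$. ∎

**Lemma 6.3.** *The search uses $O(n^2L/(s\lambda^2))$ rounds. It stops at some $z\in X$ such that $\Phi(y)\le\Phi(z)+\varepsilon s/4$ for every assignment $y$ within distance $s$ of $z$.*

*Proof.* By (4), there are at most $2\eta/(\lambda k)+1\le2M+1$ calls of radius $k$. At each radius, all but at most one of the calls reaching line 4 end in an update. By Lemma 6.2, each smaller radius has at most $2M$ calls, and each radius $\rho\le\sqrt k/2$ has at most two. The limit of $n$ calls is thus not reached. The number of rounds is
$$O\Big(\frac{n^2L}{\lambda^2}\Big(\frac M{\sqrt k}+\frac1s\Big)\Big),$$
and $M/\sqrt k\le2s^2/\sqrt n\le2/s$ because $s\le n^{1/6}$.

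In the final call, (5) and (7) show that $G$ has error at most $3\lambda s$. Its maximizer gains less than $(\tau_s+2\lambda)s$. So every point of $B(z,s)$ gains at most $(\tau_s+8\lambda)s\le\varepsilon s/4$. Points outside $X$ have potential below $\Phi(z_0)\le\Phi(z)$. ∎

### 6.3 The Exploration Step

Fix the assignment $z$ of Lemma 6.3, and let $n_\ell$ be the size of its room $\ell$. Call room $\ell$ *plausible* for agent $i$ if $f^{\bar d}_{i\ell}(z)\ge f^{\bar d}_{i,z_i}(z)-3s$.

We want each agent to visit a plausible room with probability about $p=s/n$. These visits may make others wish to move. The next lemma lets the others adjust while keeping the assignment near $z$.

**Lemma 6.4.** *Let $J$ be a nonempty set of agents outside room $\ell$ for whom $\ell$ is plausible. There is a joint strategy $\varphi$, determined by $\bar d,z,\ell,J$, such that:*

1. *$\varphi_i(\ell)\ge p/2$ for at least half of the agents in $J$;*
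2. *$\sum_i(1-\varphi_i(z_i))\le6k$;*
3. *$\operatorname{Gap}(\varphi)\le26s^3/n$.*

*Proof.* Let $\alpha=s^2/k\le1$, and let $\varphi$ maximize
$$F(\varphi)=\Phi^{\bar d}(\varphi)-\alpha\sum_i(1-\varphi_i(z_i))+24s\sum_{i\in J}\min\{\varphi_i(\ell),p\}.$$
Compare it with the strategy $\varphi^0$ that follows $z$, except that each agent in $J$ moves to $\ell$ with probability $p$. By (1),
$$\Phi^{\bar d}(\varphi^0)\ge\max\Phi^{\bar d}-2\eta-3sp|J|-p^2|J|^2.$$
Each of $2\eta$, $p^2|J|^2$ and $\alpha p|J|$ is at most $sp|J|$. Hence $F(\varphi^0)\ge\max\Phi^{\bar d}+18sp|J|$, and so
$$24s\sum_{i\in J}\min\{\varphi_i(\ell),p\}-\alpha\sum_i(1-\varphi_i(z_i))\ge18sp|J|.$$
The minima therefore average at least $3p/4$, which gives claim 1. Since each minimum is at most $p$, the second sum is at most $6sp|J|/\alpha\le6k$, which is claim 2.

A unilateral deviation cannot increase $F$, and it lowers the last two terms of $F$ by at most $\alpha+24sp\le25s^3/n$ in total. This bounds the gap under $\bar d$. Replacing $\bar d$ by $d$ adds at most $n\lambda\le1/n$. ∎

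We now estimate $f_{i\ell}(z)$ for every plausible pair $(i,\ell)$, likely to within $2\lambda$.

*Small rooms.* If $n_\ell\le k$, use $f^{\tilde d}_{i\ell}(z)$. The third survey has played no part in choosing $z$, so the error has variance proxy $2k/m$.

*An agent's own room.* Play $z$ for $\lceil C_3nL/\lambda^2\rceil$ rounds and average her feedback.

*Large rooms.* For each room with $n_\ell>k$, let $J$ consist of the outside agents for whom it is plausible, and put $N_\ell=\lceil C_3n_\ell L/\lambda^2\rceil$. Play the strategy $\varphi$ of Lemma 6.4 for $\lceil4N_\ell/p\rceil$ rounds. Remove from $J$ the agents with $\varphi_i(\ell)\ge p/2$, and repeat. After at most $L+1$ stages, $J$ is empty.

A removed agent $i$ likely visits $\ell$ at least $N_\ell$ times during her last stage. Her feedback on a visit is a sum of the independent terms $\mathbf 1\{x_j=\ell\}v_{ij}\in[-1,1]$. It has mean $f_{i\ell}(\varphi)$ and variance at most $n_\ell+6k\le7n_\ell$. By Bernstein's inequality, her published average over the first $N_\ell$ visits is likely within $\lambda$ of $f_{i\ell}(\varphi)$.

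To this average we add the correction $f^{\tilde d}_{i\ell}(z)-f^{\tilde d}_{i\ell}(\varphi)$. The coefficient of $\tilde d_{ij}$ in it has absolute value at most $1-\varphi_j(z_j)$. So its error has variance proxy $12k/m$ and is likely at most $\lambda$.

Since $\sum_\ell n_\ell=n$, this step takes $O(n^2L^2/(s\lambda^2))$ rounds.

### 6.4 Nash Regret and Sample Complexity Analysis

**Theorem 6.5.** *Let $\varepsilon\le n^{-3}$, and let $s\in[1,n^{1/6}]$ be a power of two. There is a decentralized $(\varepsilon,30s^3/n)$-learner with $T=O(n^2\log^4n/(s\varepsilon^2))$.*

*Proof.* After the three steps, the output is computed without further play. For $y$ within distance $s$ of $z$, add $f^{\tilde d}_{i\ell}(y)-f^{\tilde d}_{i\ell}(z)$ to the estimate of $f_{i\ell}(z)$. For plausible pairs, this estimates $f_{i\ell}(y)$ to within $2\lambda+s\lambda/\sqrt k\le3\lambda$. Gains are thus estimated to within $6\lambda\le\varepsilon/4$.

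Starting from $z$, repeatedly move an agent to a plausible room whose estimated gain exceeds $3\varepsilon/4$. Each of the first $s$ moves would raise $\Phi$ by more than $\varepsilon/2$. By Lemma 6.3, the process therefore ends at some $y$ after fewer than $s$ moves. There, no move to a plausible room gains more than $\varepsilon$. If $\ell$ is not plausible for $i$, then
$$f_{i\ell}(y)-f_{i,z_i}(y)\le-3s+n\lambda+2s<0,$$
so $\ell$ is worse than the plausible room $z_i$. Hence $y$ is $\varepsilon$-NS, and we output it.

The surveys take $O(nm)$ rounds. With Lemma 6.3 and Section 6.3, the total is $O(n^2L^2/(s\lambda^2))=O(n^2L^4/(s\varepsilon^2))$. There are $O(n)$ occasions for broadcasting. On each, an agent publishes $O(n)$ integers of $O(\log(1/\varepsilon))$ bits, so broadcasts add $O(n^2\log(1/\varepsilon))$ rounds. Set $T=\lceil Cn^2L^4/(s\varepsilon^2)\rceil$ for a large constant $C$. Stop at time $T$ in any case, and fill unused rounds with uniform play.

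Broadcasts contribute regret $O(n^3\log(1/\varepsilon))$, which is at most $T/n$. Every other round has gap at most $26s^3/n$, by (4) and Lemma 6.4. Some likely event fails with probability at most $n^{-2}$, which adds at most $T/n$ to the expected regret. Thus $\mathbb E\mathcal R^T\le30s^3T/n$. ∎

**Theorem 6.6 (The tradeoff).** *Let $\varepsilon\le n^{-3}$ and $0\le r\le n^{-1/2}$. For absolute constants $c,C>0$, the least horizon $T^*$ of a centralized $(\varepsilon,r)$-learner satisfies*
$$\frac{c\,n^2}{\varepsilon^2(1+nr)^{1/3}}\le T^*\le\frac{C\,n^2\log^4n}{\varepsilon^2(1+nr)^{1/3}}.$$
*If $r\ge\varepsilon$, the same bounds hold for decentralized learners.*

*Proof.* The lower bound is Theorem 4.4. If $r<30/n$, use Theorem 5.1. Its horizon is at least $n^2/\varepsilon^2$, so its decentralized regret is at most $\varepsilon T$. If $r\ge30/n$, use Theorem 6.5 with the largest power of two $s$ such that $30s^3\le nr$. ∎

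#### 6.4.1 Discussion: Why a Cube Root

Both proofs arrive at the same balance. In the lower bound, $D$ hosts tolerate about $\sqrt{rD}$ guests at a time, and only amid the noise of the whole crowd. Testing all guests in this way takes about $n^2/(\varepsilon^2\sqrt{rD})$ rounds, while relying on chance meetings takes about $nD/\varepsilon^2$.

In the upper bound, a survey of about $nk/\varepsilon^2$ rounds lets us correct for $k$ displaced agents. Displacing $k$ agents in turn makes room for about $\sqrt{rk}$ visitors. In both cases the two costs agree when $D$, or $k$, is about $(n^2/r)^{1/3}$.

## 7 Conclusions and Future Work

We proved a lower bound on the time needed to learn a Nash stable partition under a Nash regret budget. For $\varepsilon\le n^{-3}$ and $r\le n^{-1/2}$, it is tight up to logarithmic factors. If also $r\ge\varepsilon$, decentralization costs at most logarithmic factors.

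Our lower bound holds up to $r=1$, where it is $\Omega(n^{5/3}/\varepsilon^2)$, but we do not know whether it is tight beyond $r=n^{-1/2}$. The obstacle in our algorithm is the cost of the local search in Lemma 6.3. It also remains open whether the same rates can be reached in polynomial time, and whether the cube-root law is tight for constant $\varepsilon$. Finally, our hard games rely on the noise in summed feedback, so semi-bandit feedback may obey a different law.

## References

- L. Blume. 1993. "The statistical mechanics of strategic interaction." *Games and Economic Behavior*, 5.
- A. Bogomolnaia and M. O. Jackson. 2002. "The stability of hedonic coalition structures." *Games and Economic Behavior*, 38.
- E. Boursier and V. Perchet. 2019. "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits." *NeurIPS*.
- S. Bubeck, R. Munos, and G. Stoltz. 2009. "Pure exploration in multi-armed bandits problems." *ALT*.
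- S. Cohen. 2026. "Offline learning of Nash stable coalition structures with possibly overlapping coalitions." *AAMAS*. arXiv:2602.14321.
- S. Cohen and N. Agmon. 2025a. "Decentralized online learning by selfish agents in coalition formation." *IJCAI*.
- S. Cohen and N. Agmon. 2025b. "Online learning of coalition structures by selfish agents." *AAAI*.
- S. Cohen and N. Agmon. 2026. "Stability-accuracy tradeoffs in decentralized online learning of coalition structures by selfish agents." *Journal of Artificial Intelligence Research*, 87, Article 10.
- M. Collins. 2002. "Discriminative training methods for hidden Markov models: Theory and experiments with perceptron algorithms." *EMNLP*.
- J. H. Drèze and J. Greenberg. 1980. "Hedonic coalitions: Optimality and stability." *Econometrica*, 48.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. 2015. "Generalization in adaptive data analysis and holdout reuse." *NeurIPS*.
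- C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet. 2026. "The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback." arXiv:2604.16087.
- M. Hardt and G. Rothblum. 2010. "A multiplicative weights mechanism for privacy-preserving data analysis." *FOCS*.
- J. Kiefer and J. Wolfowitz. 1960. "The equivalence of two extremum problems." *Canadian Journal of Mathematics*, 12.
- Y. Mansour, A. Slivkins, V. Syrgkanis, and Z. S. Wu. 2016. "Bayesian exploration: Incentivizing exploration in Bayesian games." *EC*.
- F. McSherry and K. Talwar. 2007. "Mechanism design via differential privacy." *FOCS*.
- C. Qin and D. Russo. 2024. "Optimizing adaptive experiments: A unified approach to regret minimization and best-arm identification." arXiv:2402.10592.
- Z. Zhong, W. C. Cheung, and V. Y. F. Tan. 2021. "Achieving the Pareto frontier of regret minimization and best arm identification in multi-armed bandits." arXiv:2110.08627.

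## A The Affinity Bound in Lemma 4.3

Extended by zero, $\sqrt\nu$ is absolutely continuous, and its derivative has squared $L_2$ norm $\pi^2$. Hence $\nu$ and its translate $\nu_a$ satisfy
$$1-\operatorname{Aff}(\nu,\nu_a)=\tfrac12\|\sqrt\nu-\sqrt{\nu_a}\|_2^2\le5a^2.$$
Affinity is multiplicative over independent coordinates. So translating the vector of pair utilities by a vector $e$ leaves affinity at least $1-5\|e\|_2^2$.

Different rooms give independent feedback, and only guest $i$'s room distinguishes $G_0$ from $G_i$. We may assume that it contains $H\ge1$ hosts. Its feedback vector is $Wv$, where $v$ lists the pair utilities and $W$ is the unsigned incidence matrix of the complete graph on its $N$ members.

Passing to $G_i$ translates $Wv$ by a vector $\delta$, whose entries are $\Delta H$ at $i$, $\Delta$ at each host, and zero elsewhere. Thus $\|\delta\|_2^2\le2\Delta^2H^2$. If $N\ge3$, then $WW^\top=(N-2)I+\mathbf 1\mathbf 1^\top$. The vector $e=W^\top(WW^\top)^{-1}\delta$ therefore satisfies $We=\delta$ and
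$$\|e\|_2^2\le\frac{\|\delta\|_2^2}{N-2}\le\frac{6\Delta^2H^2}N.$$
If $N=2$, then $e=\Delta$ satisfies $We=\delta$ and the same final bound.

So the feedback in $G_i$ has the law of $W(v+e)$, with $v$ drawn from $G_0$. Applying $W$ cannot decrease affinity, which gives the bound $1-30\Delta^2H^2/N$. ∎

## B Proof of Lemma 6.1

Write $B=B(z,\rho)$, let $n_\ell$ be the size of room $\ell$ in $z$, and set $K=\lceil C_2n^2L/(\lambda^2\rho)\rceil\ge n^2$.

**The schedule.** Say that $y\in B$ *uses* $(i,\ell)$ if $y_i=\ell\ne z_i$ and $n_\ell>\rho$. For a distribution $\mu$ on $B$, let $q_{i\ell}$ be the probability that a sample uses $(i,\ell)$. Choose $\mu$ to maximize $\sum n_\ell\ln q_{i\ell}$, where the sum is over the pairs used by some member of $B$. The derivative towards the point mass at $y$ is nonpositive, so
$$\sum_{(i,\ell)\text{ used by }y}\frac{n_\ell}{q_{i\ell}}\le\sum_{i,\ell}n_\ell=n^2\qquad\text{for every }y\in B.\tag{9}$$
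By Carathéodory's theorem, we may take $\mu$ to have at most $n^2+1$ support points. Play each support point $x$ for $\lceil K\mu(x)\rceil$ rounds, and then play $z$ for $K$ rounds. This schedule has length $O(K)$ and depends only on $\bar d,z,\rho$.

**The model.** Let $R_{i\ell}$ be the average of $v_i^t-f^w_{i\ell}(x^t)$ over the rounds using $(i,\ell)$. There are at least $Kq_{i\ell}$ of these. Define $R_{i,z_i}$ in the same way from the last $K$ rounds, and set all remaining $R_{i\ell}$ to zero. For $y\in B$ and $A=\{i:y_i\ne z_i\}$, put
$$G(y)=\Phi^w(y)-\Phi^w(z)+\sum_{i\in A}(R_{i,y_i}-R_{i,z_i}).$$

**The bias.** Let $u=d-w$. Since $\mathbb ER_{i,z_i}=f^u_{i,z_i}(z)$, equation (1) gives
$$\Phi(y)-\Phi(z)-\mathbb EG(y)=\sum_{\{i,j\}\subseteq A}\chi_{ij}u_{ij}+\sum_{i\in A}\big(f^u_{i,y_i}(z)-\mathbb ER_{i,y_i}\big).$$
The right side is a linear form in $u$, and we let $c_y$ be its coefficient vector. The first sum has $\ell_1$ norm at most $\rho^2$ and $\ell_2$ norm at most $\sqrt2\rho$.

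In the second sum, the term of agent $i$ involves only pairs containing $i$. Its coefficients lie in $[-1,1]$, and their absolute values sum to at most $\rho$. Indeed, either room $y_i$ has at most $\rho$ members, or $\mathbb ER_{i,y_i}$ averages $f^u_{i,y_i}$ over assignments within distance $\rho$ of $z$. Each pair occurs in at most two terms, so the second sum obeys the same two norm bounds as the first. Hence $\|c_y\|_1\le2\rho^2$ and $\|c_y\|_2\le3\rho$.

**The noise.** In a round using $(i,\ell)$, room $\ell$ has at most $n_\ell+\rho\le2n_\ell$ members. So the squared coefficients of the pair utilities and the rounding error in $R_{i\ell}$ sum to at most $2n_\ell/(Kq_{i\ell})$. For $R_{i,z_i}$ they sum to at most $n/K$. Each realized pair utility enters at most two of the averages in $G(y)$. By (9), $G(y)-\mathbb EG(y)$ therefore has variance proxy $6n^2/K$. Since $|B|\le n^{2\rho}$, inequality (5) fails with probability at most $2n^{2\rho}e^{-C_2L\rho/12}\le n^{-10}$.

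Finally, half the sum of all feedbacks in a round is an unbiased estimate of the potential. Playing each of $y$ and $z$ for $K$ further rounds estimates $\Phi(y)-\Phi(z)$ with an error of variance proxy $2n^2/K$. This error is likely at most $\lambda\rho$. ∎
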